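# Feasible Strategies against Feasible Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cryptographic definitions ask for an efficient strategy that withstands every efficient attack. We study this requirement for one agent with an LTL objective in a finite concurrent game structure with imperfect information. Strategies and attacks are deterministic, and the attackers see what the agent sees and does. We prove that it is decidable whether the agent has a polynomial-time strategy that wins against all polynomial-time attacks. If she does, then for every computable time bound she has a linear-time strategy that wins against all attacks within that bound. More generally, limit each side to time O(n^c), polynomial time, exponential time or computable functions, or leave it unlimited. Except when the agent's exponent exceeds the attackers' by exactly one, every pair of limits defines one of three notions of ability. All three are decidable, and they are distinct without any complexity-theoretic assumption. Thus, once attackers are bounded, model checking can be decidable although the hierarchy of abilities does not collapse to linear time.

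## 1 Introduction

Requirements on multi-agent systems often say that an agent can achieve a goal whatever the others do. Dima and Jamroga [5] refined such requirements by asking that the strategy be computed by a Turing machine within a given time bound. They showed that model checking this *computational ability* is undecidable in general. Their decidable cases all rest on saturation: if any winning strategy exists, then a linear-time one does. They closed with two tasks. One is to connect their notion with cryptographic definitions of security. The other is to find decidable cases in which the hierarchy of abilities does not collapse above linear time.

We approach the two tasks together. A cryptographic definition bounds both sides: *there is* an efficient protocol that defeats *every* efficient attacker. The attacker is chosen second, so he may contain the protocol's code and have a larger polynomial running time. In [5] the opponents are unbounded, and then one agent in one finite model always saturates. We therefore extend the definition with a bound on the opponents.

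Saturation now fails. An agent may beat every polynomial-time attacker although she has no winning strategy in the usual sense, and additional time may strictly increase her ability. The definition also quantifies over Turing machines twice, which suggests undecidability.

Nevertheless, we prove that the problem is decidable for one agent, in every finite model and for every LTL objective. On the scale of classes defined in Section 3, and apart from pairs of consecutive exponents, exactly three notions arise:

- ability against attackers with no time bound;
- ability against time-bounded attackers who have at least as much time as the agent;
- ability against attackers who have less time than the agent.

The second notion is the cryptographic one. It does not depend on the bounds at all: a linear-time strategy that resists linear-time attacks can be replaced by a linear-time strategy that resists exponential-time attacks.

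The proof identifies what each side gains from computing. The agent can simulate candidate attackers, but an equally fast attacker can be simulated only after the fact, while she plays for time. The attacker can run the agent's code some distance into the future. We show that a constant distance is as good as any computable one. We then show that the agent needs only finite information from her simulations: the order in which the possible states are first explained by candidate attackers.

Our strategies are deterministic, and we treat single models rather than infinite templates. For the original definition, with unbounded opponents and infinite templates, we do not settle the second task of [5].

**Related work.** Synthesis against environments with a *given* number of states is studied in [15, 18]. Our attackers have unbounded memory and programs of unknown size. The advantage of a stronger machine is a classical theme in repeated games [1, 14]. Trying candidate programs in order goes back to Gold [7]. Waiting for a slow simulation to finish recalls delayed diagonalization [16] and time-lock puzzles [19]. Our treatment of lookahead adapts the block technique for delay games [12, 13] to blocks that both players build together.

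The token games of Section 4 are variants of those used for population control [2] and for the ω-explorable automata of Hazard, Idir and Kuperberg [10]. The ω-explorability algorithm of [10] covers safety and co-Büchi conditions. We need Büchi conditions and an opponent who also selects observations, so we prove the required statement in full. Using a Ramsey theorem to make a function depend only on finitely many types is a known method, see e.g. [3].

## 2 Preliminaries

**Models of interaction.** A *model* M is a finite imperfect information concurrent game structure, as in [5]. It has finite sets of agents, states and actions, an initial state, and a valuation of atomic propositions. Each agent has a nonempty repertoire of actions in each state, and the joint action determines the next state. Each agent observes only an equivalence class of the state, on which her repertoire is constant. We write Act for the set of actions. An action outside the repertoire is executed as the first action in it, so we can ignore repertoires from now on.

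We fix an agent a, with set of observations O and initial observation o₀. The remaining agents are divided into the *attackers* B and the *environment* N. Either set may be empty. Only the attackers will be bounded.

**Strategies and their outcomes.** In round n, agent a plays αₙ ∈ Act, the attackers play βₙ ∈ Act^B, and a then observes oₙ₊₁. The *trace* of a play is the sequence of triples (αₙ, βₙ, oₙ₊₁). Its *view* is the sequence of pairs (αₙ, oₙ₊₁), a word over Σ = Act × O.

A *strategy* is a function σ: O⁺ → Act. An *attack* is a function τ from finite traces to Act^B. Thus the attackers act together, and they see a's view and their own past actions. If N = ∅, this determines the entire history.

A view or trace is *consistent* with σ if αₙ = σ(o₀…oₙ) for all its rounds n. Consistency of a trace with τ is defined likewise. Given an LTL objective φ, we say that τ *defeats* σ if some play consistent with both violates φ. The environment may act arbitrarily in this play.

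**Automata and games.** We use the following standard facts [4, 8, 20].

- LTL formulas define ω-regular languages. These languages are effectively closed under Boolean operations and projection, and are recognized by deterministic parity automata. A parity condition holds if the least priority seen infinitely often is even.
- In a finite parity game, one player has a positional winning strategy.
- In a finite perfect-information game with an ω-regular objective, one can decide who wins, and the winner has a finite-memory winning strategy.

**Rigid surjections.** Write [k] = {1,…,k}. A surjection π: [k] → [m] is *rigid* if min π⁻¹(1) < … < min π⁻¹(m). Rigid surjections are closed under composition.

**Theorem 2.1 (Graham and Rothschild [9]).** *For all r ≤ m and c there is k with the following property. For every colouring of the rigid surjections [k] → [r] with c colours, there is a rigid π: [k] → [m] such that all maps ρ∘π, for rigid ρ: [m] → [r], have the same colour.*

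## 3 Ability against Bounded Attackers

### 3.1 Bounding Both Sides

As in [5], a machine receives the history and computes one decision from scratch. We use deterministic multitape machines and measure time in the number n of rounds played. Our scale of classes is

TIME(n) < TIME(n²) < TIME(n³) < … < PTIME < EXPTIME < REC < ALL.

Here TIME(n^c) means time O(n^c), REC contains all computable functions, and ALL contains all functions.

**Definition 3.1 (Ability against bounded attackers).** Agent a has *(C,D)-ability* for φ in M if some strategy in C is defeated by no attack in D.

The case D = ALL is the computational ability of [5] for the template consisting of M alone. We name three special cases:

- *unconditional ability* is (ALL, ALL)-ability;
- *ability against peers* is (PTIME, PTIME)-ability;
- *ability against weaker attackers* is (EXPTIME, PTIME)-ability.

The next two examples have one attacker, no environment, and the objective F win. They use an effective list of all polynomial-time attacks, in which the j-th machine has size O(j) and is stopped after n^j + j steps.

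**Example 3.2 (Sealed bit).** In each session, the attacker stores a bit in the state, hidden from a. She waits as long as she likes and then names a bit. If the bits agree she wins, and otherwise a new session starts.

Until she wins, her observations do not depend on the stored bits. Any strategy therefore yields a fixed sequence of guesses, and is defeated by storing their opposites. So she lacks unconditional ability.

She does have ability against peers. In session j she computes the bit that the j-th attack would have stored, performing one computation step per round of waiting. Then she names that bit. This strategy runs in linear time and beats the j-th attack by session j.

**Example 3.3 (Matching pennies).** In each round both players choose a bit simultaneously, and a wins as soon as the bits agree. Every strategy is defeated by the attack that runs it and plays the opposite bit. So she lacks ability against peers. In exponential time, however, she can play in round j the bit that the j-th attack would play. So she has ability against weaker attackers.

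### 3.2 Hierarchy of Abilities

We can now state the main result.

**Theorem 3.4.** *Given a finite model, an agent a, a set of attackers and an LTL objective, each of the three named abilities is decidable. Moreover, let (C,D) be any pair on the scale that is not of the form (TIME(n^{d+1}), TIME(n^d)).*

1. *If C ≤ D and D ∈ {REC, ALL}, then (C,D)-ability is equivalent to unconditional ability.*
2. *If C ≤ D ≤ EXPTIME, then (C,D)-ability is equivalent to ability against peers. When it holds, there is, for every computable t, a linear-time strategy that no attack running in time O(t(n)) defeats.*
3. *If C > D, then (C,D)-ability is equivalent to ability against weaker attackers. When it fails, every strategy is defeated by a finite-memory attack.*

*Unconditional ability implies ability against peers, which implies ability against weaker attackers. Both converses fail, even for reachability objectives with no environment.*

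Applying the theorem to Example 3.3 gives separations at arbitrarily high exponents.

**Corollary 3.5.** *In one fixed two-state model, for every d ≥ 1, the agent can win against all attacks in TIME(n^d) with a strategy in TIME(n^{d+2}), but not with one in TIME(n^d).*

Sections 4 and 5 prove Theorem 3.4.

## 4 Reasoning about an Unknown Attack

### 4.1 Hypotheses

Call an infinite trace *bad* if it is the trace of some play violating φ. The bad traces form an ω-regular language. Fix a deterministic parity automaton 𝒜 for it, with initial state r₀, transition function δ and priority function Ω. Then τ defeats σ exactly when some bad trace is consistent with both.

**Definition 4.1 (Attack automaton).** The attack automaton is nondeterministic and reads views. Its state set Q consists of a sink ⊥ and all triples (r, β, e), where:

- r is a state of 𝒜;
- β ∈ Act^B is the attackers' next action;
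- the *mode* e is either ∗ or an even priority.

The set I of initial states consists of ⊥ and all (r₀, β, ∗). On a letter (α, o), there is a transition from (r, β, e) to (r′, β′, e′) if:

- r′ = δ(r, (α, β, o));
- e = ∗ or e′ = e;
- e′ = ∗ or Ω(r′) ≥ e′.

This transition has weight 1 if Ω(r′) = e′, and weight 0 otherwise. Every state also has a transition of weight 0 to ⊥ on every letter. An infinite run from I is *accepting* if it takes infinitely many transitions of weight 1.

A *hypothesis* is a triple h = (τ, i, e), where τ is an attack, i ≥ 1, and e is an even priority. It determines one run on each view. The actions β are those produced by τ, the mode changes from ∗ to e at time i, and the run moves to ⊥ as soon as it cannot continue in this way. We write h(z) for its state after the finite view z.

**Lemma 4.2.**

1. *If τ defeats σ, then the run of some hypothesis (τ, i, e) is accepting on some infinite view consistent with σ.*
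2. *Suppose that an infinite view consistent with σ has an accepting run, with actions β₀β₁…. Then every attack that plays these actions along the resulting trace defeats σ.*

*Proof.* For (1), take a bad trace consistent with σ and τ. Let e be the least priority that 𝒜 sees infinitely often on it, and let i be a time from which no smaller priority occurs.

For (2), the run avoids ⊥ and eventually has a fixed even mode e. From then on, 𝒜 sees e infinitely often and sees nothing smaller. Hence the trace is bad. ∎

The *summary* E_z of z ∈ Σ* is the set of triples (q, x, q′) such that some run on z from q to q′ has maximal weight x. The empty run has maximal weight 0. Since E_y and E_z determine E_{yz}, the summaries form a finite computable monoid 𝔼. For S ⊆ Q, let E|S be the set of triples of E that start in S, and let E[S] be the set of their endpoints. If ⊥ ∈ S, then ⊥ ∈ E[S].

### 4.2 Token Games

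We represent hypotheses by tokens. An attack can have any finite prefix written into its code, so a token may be repositioned finitely often at no cost.

**Definition 4.3 (Token arena).** A *token arena* over Q has a finite set P of positions, with an initial position p₀. Each position p has a nonempty set Q_p ⊆ Q and a nonempty finite set of *moves*. Each move at p has a nonempty set of *replies*. A reply is a pair (p′, E) with p′ ∈ P and E ⊆ Q_p × {0,1} × Q_{p′}.

The game G_k is played on configurations (p, w), where w ∈ Q_p^k lists the states of k tokens. It starts at p₀, with a word chosen by the opponent. In each round:

1. The agent chooses a move.
2. The opponent chooses a reply (p′, E) to it.
3. The opponent moves each token. It either *walks* along a triple of E, and *scores* if the weight is 1, or *jumps* to any state of Q_{p′}.

Let i be the first token that jumps or scores. The round has priority 2i−1 if that token jumps, and 2i if it scores. If there is no such token, the priority is 2k+1. The opponent wins if the least priority seen infinitely often is even. Equivalently:

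> (†) For some j, tokens 1,…,j jump only finitely often, and one of them scores infinitely often.

The game G_k is a finite parity game. In step 3, its vertex consists of the configuration and the reply. A positional strategy of the opponent therefore moves the tokens independently of the move that offered the reply.

We call the arena *winning* if the agent wins G_k for every k.

### 4.3 Rankings Are Enough

For a word w, let ord(w) list its distinct letters in order of first occurrence. For example, ord(qqrqsr) = qrs. We regard words of length m as functions on [m]. If π is rigid, then ord(w∘π) = ord(w).

**Definition 4.4 (Ranking policy).** A *ranking* at p is a nonempty word over Q_p without repetitions. A *ranking policy* f chooses a move f(p, L) for each position p and ranking L at p.

Let U_f be the set of positions reachable from p₀ through replies to moves f(p, L), with L arbitrary at each step. For j ≥ 1, define a finite graph H_j(f). Its vertices are the pairs (p, u) with p ∈ U_f and u ∈ Q_p^j. It has an edge of weight x from (p, u) to (p′, v) if there are

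- a ranking L at p that has ord(u) as a prefix,
- a reply (p′, E) to f(p, L), and
- triples (uᵢ, xᵢ, vᵢ) ∈ E for i ∈ [j], with x = max xᵢ.

The policy is *sound* if no H_j(f) has a cycle containing an edge of weight 1. In that case, every infinite path in H_j(f) takes only finitely many edges of weight 1.

**Lemma 4.5.** *For every finite alphabet Δ, every m ≥ |Δ| and every c, there is k with the following property. For each colouring χ of Δ^k with c colours, there is a rigid π: [k] → [m] such that χ(u∘π), for u ∈ Δ^m, depends only on ord(u).*

*Proof.* A word with r distinct letters factors uniquely as L∘ρ, where L is its ord and ρ is a rigid surjection onto [r]. Colour ρ by the function L ↦ χ(L∘ρ), defined on repetition-free words L of length r. The number of such colours depends only on Δ and c. Theorem 2.1 then gives the conclusion for words with exactly r distinct letters.

This conclusion survives composition with a further rigid surjection. Applying Theorem 2.1 successively for r = 1,…,|Δ| proves the lemma. ∎

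**Proposition 4.6.** *A token arena is winning if and only if it has a sound ranking policy. This is decidable, and a sound policy can be computed when one exists.*

*Proof.* For words u and v of equal length, let u⊗v be the word of pairs (uᵢ, vᵢ). Consider a set Θ of tuples (p, x, T, p′), where x ∈ {0,1} and T is a repetition-free word over Q × Q. Write

(p, u) ⇝ₓ (p′, v) if (p, x, ord(u⊗v), p′) ∈ Θ.

Call (f, Θ) a *certificate* if the following hold on the vertices of every H_j(f).

- **(C1)** The endpoints of each edge of weight x are related by ⇝ₓ.
- **(C2)** The composition of ⇝ₓ and ⇝_y is contained in ⇝_{max(x,y)}.
- **(C3)** No vertex is related to itself by ⇝₁.

It suffices to check these conditions for j = ℓ := 2|Q|³. Indeed, a violation assigns to each token a column of the form (uᵢ, xᵢ, vᵢ), (uᵢ, vᵢ, wᵢ) or uᵢ. It remains a violation if we delete a column equal to an earlier one, or repeat the last column. There are at most ℓ distinct columns. Since there are finitely many pairs (f, Θ), the existence of a certificate is decidable. We now prove three implications.

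*A certificate gives a sound policy.* By (C1) and (C2), a cycle with an edge of weight 1 would contradict (C3).

*A sound policy makes the arena winning.* In G_k, let the agent play f(p, ord(w)). If (†) held for some j, the first j tokens would eventually follow a path in H_j(f) with infinitely many edges of weight 1.

*A winning arena has a certificate.* Choose the following numbers in order.

- Let j be given by Lemma 4.5 for the alphabet Q × Q and length ℓ, with the subsets of P × {0,1} × P as colours.
- Let m = j + |Q|.
- Let k be given by Lemma 4.5 for the alphabet Q and length m, with the partial maps from positions to moves as colours.

Take a positional winning strategy s of the agent in G_k. Colour w ∈ Q^k by the map p ↦ s(p, w), defined when w ∈ Q_p^k. Let π: [k] → [m] be given by the lemma. Then

f(p, ord(u)) = s(p, u∘π), for u ∈ Q_p^m,

is a well-defined ranking policy.

Playing f wins G_m. To see this, lift a play of G_m to G_k by letting token i copy token π(i). The lifted play follows s. If i is the first token to jump or score in a round, then min π⁻¹(i) is the first in the lifted round, and it does the same thing. The map i ↦ min π⁻¹(i) is increasing, so the two plays have the same winner.

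Next, H_j(f) has no cycle with an edge of weight 1. Otherwise the opponent beats f in G_m as follows. He reaches the cycle by jumping, since m tokens can realize any ranking. He then walks the first j tokens around the cycle forever. In each round he jumps the last |Q| tokens so that the whole word has the ranking required by the next edge. This play satisfies (†).

Finally, colour each u⊗v ∈ (Q × Q)^j by the set of triples (p, x, p′) such that H_j(f) has a nonempty path from (p, u) to (p′, v) of maximal weight x. Let π′: [j] → [ℓ] be given by the lemma. We can then define Θ so that, for words u and v of length ℓ,

(p, u) ⇝ₓ (p′, v) iff H_j(f) has such a path from (p, u∘π′) to (p′, v∘π′).

Edges of H_ℓ(f) lift along π′, which gives (C1). Concatenation of paths gives (C2). The preceding paragraph gives (C3). ∎

## 5 Model Checking against Bounded Attackers

### 5.1 Attackers with at Least as Much Time

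The agent cannot predict such an attacker, but she may be able to prolong the play until she has reconstructed his earlier moves. We first describe what she can achieve while playing for time.

For X ⊆ 𝔼, put

Pre(X) = {E ∈ 𝔼 : there is α such that E·E_{(α,o)} ∈ X for all o ∈ O}.

Let Attr(Z) be the least set Y ⊇ Z with Pre(Y) ⊆ Y. From any summary in Attr(Z), the agent can force the summary into Z within |𝔼| rounds.

**Definition 5.1 (Deferrable set).** A set Z ⊆ 𝔼 is *deferrable* if there is a set X with

E_ε ∈ X ⊆ Pre(X) ∩ Attr(Z).

Thus the agent can build a block of the view by staying in X for as long as she wishes, and then finishing in Z. Deferrability is decidable, 𝔼 is deferrable, and every deferrable set is nonempty.

The next lemma is the reason why constant lookahead suffices for the attacker. Put λ = 2^{|𝔼|}.

**Lemma 5.2.** *For every strategy σ and every finite view y consistent with it, the set*

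Z_σ(y) = {E_z : |z| = λ and yz is consistent with σ}

*is deferrable.*

*Proof.* Put Xᵢ = Preⁱ(Z_σ(y)). By backward induction on |z|, if yz is consistent with σ and |z| ≤ λ, then E_z ∈ X_{λ−|z|}. In particular, E_ε ∈ X_λ.

Two of the sets X₀,…,X_λ coincide, say Xᵢ = X_j with i < j. Hence

X := ⋃_{l ≥ i} X_l = ⋃_{l ≥ i+1} X_l.

For l ≥ i+1 we have X_l = Pre(X_{l−1}) ⊆ Pre(X). Also E_ε ∈ X, and each X_l is contained in Attr(Z_σ(y)). ∎

We define the **delay arena** as follows.

- Its positions are the pairs p = (S, E) with ⊥ ∈ S ⊆ Q and E ∈ 𝔼. We set Q_p = S and p₀ = (I, E_ε).
- Its moves are the deferrable sets Z.
- At (S, E), each E′ ∈ Z gives a reply with next position (E[S], E′) and relation E|S.

The tokens thus lag one block behind. They cross a block only after the summary of the following block has been chosen.

Both directions of the proof use the following notation. Given blocks z₁, z₂, …, put z₀ = ε and y_m = z₀…z_{m−1}. Let S_m be the set of states reachable from I on y_m. The corresponding positions are p_m = (S_m, E_{z_m}).

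**Proposition 5.3.** *If the delay arena is winning, then for every computable t there is a linear-time strategy that no attack running in time O(t(n)) defeats.*

*Proof.* Let f be a sound policy. List all hypotheses h₁, h₂, … whose attack is given by a machine stopped after c·t(n) + c steps, for some c. A machine that times out or gives an invalid answer plays a default action. We can choose the list so that (j, z) ↦ h_j(z) is computable. Define

L_m = ord(h₁(y_m) … h_{m+1}(y_m)).

This is a ranking at p_m. The ranking L₀ is written into the agent's code.

Suppose that block z_m is complete and the agent knows p_m and L_m. She produces z_{m+1} as follows.

1. She takes Z = f(p_m, L_m) and a set X witnessing that Z is deferrable.
2. She computes L_{m+1}, performing one computation step per round. Meanwhile, and for at least one round, she keeps the summary of the current block in X. The computation needs only y_{m+1} = z₀…z_m, which is already complete.
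3. When the computation ends, she forces the summary into Z. The block ends there.

Every block is finite and nonempty, whatever she observes. Its summary lies in Z, so p_{m+1} is reached by a reply to f(p_m, L_m).

This takes a constant number of machine steps per round. Positions, rankings and summaries fit in the finite control. Blocks are recorded alternately on two buffer tapes, and archiving and clearing the previous buffer are part of the computation in step 2. To make a decision from scratch, she replays this process on her observations. Hence the strategy runs in linear time.

Suppose that an attack running in time O(t(n)) defeats it. By Lemma 4.2, the run of some h_j is accepting on a view consistent with the strategy. For m ≥ j, the vertices

(p_m, h₁(y_m) … h_j(y_m))

form a path in H_j(f), witnessed by the rankings L_m. Its m-th edge has weight 1 whenever h_j takes a transition of weight 1 within z_m. This happens infinitely often, contradicting soundness. ∎

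**Proposition 5.4.** *If the delay arena is not winning and C ≤ EXPTIME, then every strategy in C is defeated by an attack in C. For C = PTIME or EXPTIME, the attack can be chosen to depend only on the round number.*

*Proof.* Fix k and a positional winning strategy of the opponent in G_k. Let σ ∈ C.

*A plan.* We build a play of G_k together with a view z₁z₂… consistent with σ, in blocks of length λ. In round m of G_k, let the agent's move be Z_σ(z₀…z_m). This is legal by Lemma 5.2. The opponent selects a summary E′ in this set. Let z_{m+1} be the lexicographically first word of length λ that has summary E′ and continues the view consistently with σ. The opponent then moves the tokens.

By (†), some token j walks in every round from some m₀ on, and scores infinitely often. Its state at the start of round m₀ lies in S_{m₀}, so it is reached by a run from I on y_{m₀}. In each round m ≥ m₀, it follows a triple of E_{z_m}. Expand that triple into the first run on z_m that realizes it. Together these runs form an accepting run on z₁z₂…. By Lemma 4.2, it remains to compute its actions βₙ along the resulting trace.

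*Computing the plan.* The actions in blocks up to z_{m₀} are stored in a table. Suppose that round n of the model lies in a block z_m with m > m₀. The attack's input contains z₁,…,z_{m−1}.

Each reply in G_k is determined by the position and the summary of the new block. The token moves depend only on the configuration and the reply. A finite automaton reading z₁…z_{m−1} therefore recovers the configuration at the start of round m−1 of G_k.

The attack now simulates rounds m−1 and m of G_k. This determines z_m, z_{m+1} and the triple followed by token j in round m, and hence βₙ. The simulation uses a constant number of calls to σ, on histories of at most n + 2λ rounds. All other work takes time O(n).

On inputs that depart from the plan, the attack runs the same procedure and plays a default action if the result is undefined. Thus it belongs to C.

Alternatively, the attack can ignore the contents of its input and rebuild the plan from the beginning. This uses O(n) calls to σ, which is affordable in PTIME and in EXPTIME. ∎

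The last assertion shows that the attackers' information does not matter in the polynomial-time case.

**Corollary 5.5.** *If N = ∅, ability against peers is unchanged when each attacker must use a polynomial-time strategy based only on his own observations in M.*

*Proof.* When N = ∅, the trace determines all observations, so any tuple of such strategies is a polynomial-time attack. Conversely, if ability against peers fails, the delay arena is not winning by Proposition 5.3. The attack given by Proposition 5.4 depends only on the round number, so each attacker can compute his part alone. ∎

### 5.2 Attackers with Less Time

An agent with more time can evaluate hypotheses before she moves, so the delay disappears. The **prediction arena** is defined as follows.

- Its positions are the sets S with ⊥ ∈ S ⊆ Q. We set Q_S = S and p₀ = I.
- Its moves are the actions α ∈ Act.
- At S, each o ∈ O gives a reply to α with next position E_{(α,o)}[S] and relation E_{(α,o)}|S.

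**Proposition 5.6.** *If the prediction arena is winning, then a has (C,D)-ability for every pair in case (3) of Theorem 3.4. Otherwise, every strategy is defeated by a finite-memory attack.*

*Proof.* Suppose that f is a sound policy. Since D ≤ REC, we can list all hypotheses h₁, h₂, … with attacks in D. Let g be a positive, nondecreasing, unbounded function. After a view z of length n, let the agent play

f(E_z[I], ord(h₁(z) … h_{g(n)}(z))).

Once g(n) ≥ j, the first j hypotheses follow a path in H_j(f). By soundness, none of their runs is accepting. By Lemma 4.2, no attack in D defeats this strategy.

We next bound its running time. To make her n-th decision, the agent replays the earlier rounds while maintaining the traces of g(n) hypotheses. She calls each of their machines at most n+1 times.

- For D = TIME(n^d), use an effective list of clocked machines in which the j-th runs for at most j·n^d + j steps. Universal simulation has logarithmic overhead [11]. The total time is therefore O(K(g(n))·n^{d+1}·log n) for some computable nondecreasing K. Choose g computable in linear time and so slow that K(g(n)) = O(log n). The strategy is then in TIME(n^{d+2}).
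- For D = PTIME, use clocks of at most n^j + j steps. A sufficiently slow g puts the strategy in EXPTIME.
- For D = EXPTIME, clocked machines give a computable strategy.
- For D = REC, we have C = ALL, and no bound is needed.

Enlarging C preserves ability, so this covers every pair in case (3).

Now suppose that the opponent has a positional winning strategy in some G_k, and let σ be arbitrary. Let σ choose the agent's moves, and feed it the first observation that yields each selected reply. This builds a view consistent with σ.

By (†), some token eventually only walks, and scores infinitely often. As in Proposition 5.4, its final walk extends backwards to an accepting run from I. An attack can play the actions of this run with finite memory. It stores the initial part in a table, and afterwards updates the configuration of G_k from a's actions. By Lemma 4.2, it defeats σ. ∎

### 5.3 Attackers with No Time Bound

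Requiring the attacker merely to be computable does not help a computable agent.

**Proposition 5.7.** *Unconditional ability is decidable. If it holds, a finite-memory strategy witnesses it. If it fails, every computable strategy is defeated by a computable attack.*

*Proof.* Consider the perfect-information game in which a chooses actions, her opponent chooses observations, and the opponent wins if the view has an accepting run. By Lemma 4.2, a wins this game exactly when she has unconditional ability. The objective is ω-regular, which gives the first two claims (compare [5, Section 5.4]).

Suppose that she loses, and let σ be computable. The opponent's finite-memory winning strategy produces a computable view z that is consistent with σ and has an accepting run. We show that z has a computable accepting run, using the classical idea of merging positions [17].

Write E(c, c′) for the summary of z between times c and c′. By Ramsey's theorem, there are times c₀ < c₁ < … and a summary E with E(cᵢ, c_l) = E for all i < l. An accepting run is in the same state q at infinitely many of these times. After discarding the other times, q is reachable from I at time c₀, and (q, 1, q) ∈ E.

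Call c ≥ c₀ *good* if E(c, n) = E(c₀, n) for some n ≥ c. The equality then holds for all larger n. The good times are computably enumerable, and every cᵢ is good. For each good c there is a good c′ > c with E(c, c′) = E, since any sufficiently large cᵢ will do.

Starting from c₀, we can therefore compute by search an infinite sequence of consecutive blocks with summary E. On each, choose a run from q to q of maximal weight 1. Together with a fixed initial run, this gives a computable accepting run. The attack that plays its actions defeats σ. ∎

### 5.4 Proof of the Main Theorem

*Proof of Theorem 3.4.* Finite-memory strategies and attacks run in linear time. Case (1) therefore follows from Proposition 5.7.

Let C ≤ D ≤ EXPTIME. If the delay arena is winning, Proposition 5.3 with t(n) = 2^{2^n} gives (C,D)-ability. If it is not winning, Proposition 5.4 refutes (C,D)-ability. So all these abilities, including ability against peers, are equivalent to the delay arena being winning. With Proposition 5.3, this proves (2).

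Likewise, by Proposition 5.6, all abilities in case (3) are equivalent to the prediction arena being winning. This proves (3).

Both arenas are computable from the input, so Proposition 4.6 gives decidability. Unconditional ability implies ability against peers by Proposition 5.7. Ability against peers implies ability against weaker attackers by definition. Examples 3.2 and 3.3 refute the converses. ∎

The Ramsey numbers occur only in the correctness proof. The algorithm guesses a certificate, with witnesses for its deferrable sets, and checks it on words of length 2|Q|³. This takes nondeterministic time exponential in a polynomial of the size of 𝒜, including its alphabet.

### 5.5 Where Decidability Ends

Two natural extensions are undecidable. In particular, the robustness given by Corollary 5.5 does not carry over to weaker attackers.

**Proposition 5.8.** *The following are undecidable, even with no environment.*

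1. *Ability against peers for a coalition of two agents with separate observations.*
2. *Ability against weaker attackers, when there are two attackers who may use only their own observations.*

*Proof.* We use the construction of [5, Section 5.3], based on [6]. From a Turing machine it builds a three-agent model with the following properties. If the machine runs forever, agents 1 and 2 have polynomial-time observation-based strategies enforcing G ok. If it halts, they have no observation-based strategies enforcing G ok.

For (1), let agent 3 be the attacker. A violation of G ok occurs in a finite prefix, which can be written into a linear-time attack. Bounding the attacker therefore changes nothing.

For (2), let a be agent 3, with perfect information and objective F ¬ok. Give her an additional action that restarts the model, visibly to everyone. If the machine runs forever, the attackers restart their winning strategies whenever she does, and she loses.

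If the machine halts, König's lemma gives a number K such that every joint strategy of agents 1 and 2 can be made to violate ok within K rounds. Agent a plays sessions of K rounds, separated by restarts. In session j she simulates the j-th pair of clocked polynomial-time strategies from the current history. She finds a sequence of actions that beats this pair and plays it. With clocks n^j + j, this takes exponential time. Every pair is beaten by the end of its own session. ∎

## 6 Conclusions

We have extended computational strategic ability to the form used in cryptography, in which an efficient strategy must withstand all efficient attacks. For one agent in a finite model, with deterministic strategies and LTL objectives, this requirement is decidable. Its truth does not depend on the particular time bound, although it differs both from unconditional ability and from ability against weaker attackers. Decidability here does not come from saturation, since additional time can strictly increase the agent's ability.

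Several cases remain open. We have not classified the pairs (TIME(n^{d+1}), TIME(n^d)), where recomputing the attacker's past moves uses up the agent's advantage. Our attackers also receive no private information from an unbounded environment. Finally, a full account of cryptographic security will require probabilistic strategies and attacks.

## References

[1] E. Ben-Porath. Repeated games with finite automata. *Journal of Economic Theory* 59, 1993.

[2] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, A. Godbole. Controlling a population. *Logical Methods in Computer Science* 15(3), 2019.

[3] M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *Journal of Symbolic Logic* 78(4), 2013.

[4] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Transactions of the AMS* 138, 1969.

[5] C. Dima, W. Jamroga. Computationally feasible strategies. *AAMAS*, 2023. arXiv:2310.17234.

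[6] C. Dima, F. L. Țiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

[7] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[8] E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.

[9] R. L. Graham, B. L. Rothschild. Ramsey's theorem for n-parameter sets. *Transactions of the AMS* 159, 1971.

[10] E. Hazard, O. Idir, D. Kuperberg. Explorable parity automata. arXiv:2410.23187, 2024.

[11] F. C. Hennie, R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM* 13(4), 1966.

[12] M. Holtmann, Ł. Kaiser, W. Thomas. Degrees of lookahead in regular infinite games. *Logical Methods in Computer Science* 8(3), 2012.

[13] F. Klein, M. Zimmermann. How much lookahead is needed to win infinite games? *Logical Methods in Computer Science* 12(3), 2016.

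[14] V. Knoblauch. Computable strategies for repeated prisoner's dilemma. *Games and Economic Behavior* 7, 1994.

[15] O. Kupferman, Y. Lustig, M. Y. Vardi, M. Yannakakis. Temporal synthesis for bounded systems and environments. *STACS*, 2011.

[16] R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1), 1975.

[17] R. McNaughton. Testing and generating infinite sequences by a finite automaton. *Information and Control* 9, 1966.

[18] D. Raju, R. Ehlers, U. Topcu. Adapting to the behavior of environments with bounded memory. arXiv:2109.08316, 2021.

[19] R. L. Rivest, A. Shamir, D. A. Wagner. Time-lock puzzles and timed-release crypto. Technical report, MIT, 1996.

[20] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.
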